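# Constructive Learning of Asymptotically Minimal Pyramid Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The pyramid algorithm adds threshold neurons to a network until a training set is classified correctly. Its convergence theorem for real-valued patterns and $M$ classes guarantees one corrected pattern per layer. We determine how many neurons are really needed. Consider any $n$ patterns in $\mathbb R^N$ that satisfy a weak quantitative form of general position, and put $\alpha=n/(N+\sqrt n)$. When $\alpha$ is superpolylogarithmic in $n$, every labeling is realized with $(1+o(1))K^*$ neurons, where

$$K^*=\sqrt{N^2+2n\ln M/\ln\alpha}-N.$$

On every such set of patterns, almost all labelings need $(1-o(1))K^*$ neurons. We also give a polynomial-time training algorithm whose networks are asymptotically within a factor $1+\sqrt5$ of $K^*$. The factor is $2$ outside one transitional range of $N$. Neither the patterns nor the labels are assumed to be random.

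## 1 Introduction

A constructive learning algorithm chooses the size of a network together with its weights. Its convergence theorem should therefore say how large the network becomes and how the weights can be found. We address both questions for networks of threshold neurons.

### 1.1 Convergence of Constructive Algorithms

Gallant's *pyramid* algorithm [8] connects each new neuron to the inputs and to all earlier neurons. Parekh, Yang and Honavar [17] extended it to real attributes and $M$ classes. Their Theorem 1 shows that some choice of weights for a new layer removes at least one error, which gives a bound of $O(n)$ layers. They leave open the design of training procedures that provably find suitable weights and are approximately optimal.

### 1.2 Bounds on Network Size

For patterns in general position, Baum [2] showed that $\lceil n/N\rceil$ hidden neurons realize every dichotomy. For $\delta$-separated patterns, Rajput et al. [18] improved work of Vershynin [22] and obtained $\tilde O(1/\delta+\sqrt n)$ neurons. These constructions are strictly layered. They store at most a bounded number of patterns per weight.

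Counting allows a logarithmic number of patterns per weight, as Mitchison and Durbin [12] observed. This order is attained on special sets of patterns. Examples are the sets of Maass [11] and the Boolean cube, for which Nechiporuk [15] found the order of the threshold circuit size and Lupanov [10] found its asymptotic value.

For random patterns, replica calculations predict that the parity machine attains the counting bound [1]. Buhot and Gordon [4] used such calculations to ask whether a constructive algorithm can do so. Montanari and Zhou [14] rigorously analyze polynomial-time algorithms for a fixed number of projections of Gaussian patterns.

### 1.3 Results

Put

$$\alpha=\frac{n}{N+\sqrt n},\qquad V=\frac{n\ln M}{\ln\alpha},\qquad K^*=\sqrt{N^2+2V}-N. \tag{1}$$

Thus $NK^*+K^{*2}/2=V$, and a pyramid with $K^*$ neurons has about $V$ weights. We prove the following for every *regular* set of patterns (section 2.2).

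- *Exact size.* Every labeling is realized with $(1+o(1))K^*$ neurons (Theorem 1). Almost all labelings need $(1-o(1))K^*$ (Theorem 2).
- *Efficient training.* For every labeling, a network with $(2+o(1))\min(V/N,\sqrt{2V})$ neurons can be built in randomized polynomial time (Theorem 3).

For $n\le N^2$, both upper bounds improve Baum's by a factor of order $\ln(n/N)$. For fixed $N$, the exact size is asymptotically $2\sqrt{n/\log_M n}$.

Several tools are borrowed. Patterns are normalized following Forster [6] and Tyler [21]. Random bits are shared by the splitting trick from hashing [5] and stretched by Nisan's generator [16]. A second moment estimate is amplified by concentration, as in Frieze [7]. The efficient algorithm adapts the incremental methods of Subag [20] and Montanari [13] and uses Gaussian conditioning as in Bolthausen [3]. Those methods optimize random instances. Here the instance is arbitrary, and the network supplies the randomness.

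Section 2 collects definitions and tools. Sections 3 and 4 describe the two algorithms and prove their convergence. Section 5 lists open questions.

## 2 Preliminaries

### 2.1 Pyramid Networks

A threshold neuron outputs the sign of an affine function of its inputs, with $\operatorname{sgn}0=1$. A *pyramid of size $K$* has $K$ hidden threshold neurons, each of which reads the pattern and all earlier neurons. They are followed by a winner-take-all group of $M$ output neurons.

A layer of the *MPyramid-real* network of [17] can imitate one threshold neuron, and $O(M^2)$ threshold neurons can imitate such a layer. Our upper bounds therefore also bound the number of layers of that network, and they are optimal for it up to a factor depending on $M$. We do not need its additional quadratic attribute. Unlike [17], we do not ask intermediate neurons to be classifiers of increasing accuracy.

### 2.2 Regular Training Sets

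The patterns $X^1,\dots,X^n$ lie in the unit ball of $\mathbb R^N$, and $\tilde X^\mu=(1,X^\mu)$. For $L\ge1$, the set is *$L$-regular* if the following hold.

- **(R1)** Distinct patterns are at distance at least $2^{-L}$.
- **(R2)** Any $N+1$ of the $\tilde X^\mu$ are linearly independent. For each unit vector $v$, at most $4N$ patterns satisfy $|v\cdot\tilde X^\mu|<2^{-L}$.

Throughout, $M\ge2$ is fixed, $n\to\infty$, and

$$L\ln n=\alpha^{o(1)}. \tag{2}$$

All estimates are uniform over the patterns and labels.

Every set in general position is $L$-regular for some $L$. A restriction on $L$ is necessary, since Sontag [19] showed that shattering *all* $n$-sets in general position requires $(n-1)/2$ parameters.

The restriction is weak. Take any patterns of length at most $1/2$, and perturb each independently and uniformly in a ball of radius $\rho\le1/2$. With probability $1-o(1)$ the result is regular with $2^{-L}=\epsilon=(\rho/n)^4$. Indeed, each one-dimensional marginal has density $O(\sqrt N/\rho)$, so a union bound gives (R1). An $\epsilon$-net of vectors $v$ bounds the failure probability of (R2) by $(3/\epsilon)^{2N}\,O(n\epsilon\sqrt N/\rho)^{4N}=o(1)$.

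### 2.3 Notation

We write

$$\Lambda=\ln\alpha,\qquad Q=e^{\sqrt\Lambda},\qquad P=QL\ln n=\alpha^{o(1)}.$$

A quantity is *negligible* if it is $O(\Lambda^{-c})$ for every constant $c$. An example is $1/Q$. Operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. From (1),

$$K^*=\Theta(\min(V/N,\sqrt V)),\qquad \Omega(\alpha/\Lambda)\le K^*\le O(\alpha/\sqrt\Lambda).$$

Let $G$ be a power of two with $P^C\le G<2P^C$, and let $n_0=n/G$. The exponents in expressions $P^{O(1)}$ below do not depend on $C$. We take the constant $C$ so large that every cost of the form $P^{O(1)}\alpha/\sqrt G$ is $o(K^*)$.

Let $\Delta$ be the least absolute determinant of $N+1$ augmented patterns. For rational patterns, $\ln(1/\Delta)$ is polynomially bounded in the input length. Running times refer to real arithmetic, including elementary functions, the Gaussian distribution function, random sampling and singular value decomposition.

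### 2.4 Building Blocks

*Digits.* A sequence of $b$ neurons extracts the leading $b$ binary digits of a bounded affine function of the pattern and earlier outputs. In particular, $O(\log\ell)$ neurons compute the sum or parity of $\ell$ bits. Boolean circuits cost $O(1)$ neurons per gate.

*Hashing.* By (R1), a Gaussian projection is likely to keep all patterns $2^{-L}n^{-3}$ apart. Its digits give them distinct names of $O(L+\log n)$ bits. A random cubic polynomial over a finite field of characteristic two maps names to uniform strings that are 4-wise independent across patterns. One such *hash*, with $P^{O(1)}$ output bits, costs $P^{O(1)}$ neurons.

*Lengths.* Given a matrix $A$ and $\lambda\ge0$, scaled so that $\max(\|A\|,\lambda)=1$, we can compute a dyadic number $\nu$ within a factor $2$ of $(|A\tilde X|^2+\lambda^2)^{1/2}$. Choose $O(\log n)$ Gaussian projections that preserve all $|A\tilde X^\mu|$ to within ten percent, extract $O(L+\log n)$ digits of each, and apply a Boolean circuit. This costs $P^{O(1)}$ neurons and succeeds whenever the length is at least $2^{-L}$. By (R2), applied to the top right singular vector of $A$, there are at most $4N$ *exceptional* patterns.

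**Lemma 1** *A pyramid that misclassifies $e$ patterns can be corrected with $O(1+\sqrt e)$ further neurons. Under (R2), $O(1+e/N)$ neurons also suffice.*

**Proof:** For each class we build tests that fire exactly on its misclassified patterns, and connect them to its output neuron with a large weight.

Under (R2) we use Baum's construction [2]. Any batch of at most $N$ patterns lies on a hyperplane containing no other pattern, and two neurons cut out a thin slab around it.

For the first bound we use two-level selection, as in [9]. Project the patterns injectively onto a line. Sort the values to be recognized into at most $\lceil\sqrt e\rceil$ consecutive runs of length $\lceil\sqrt e\rceil$, repeating an entry if necessary. One neuron per run locates the input among the runs. The $i$th entry of the located run is an affine function of these outputs, so two neurons for each $i$ test equality with it. □

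In particular, $O(n/\Lambda^2)$ errors can be corrected with $o(K^*)$ neurons.

### 2.5 Preprocessing

**Lemma 2** *Assume (R2). Let $\sum c_\mu^2=1$, $c_\mu^2\le1/(N+1)$, $k\ge0$, $d=N+1+k$ and $0<\epsilon<1$. Let $\varphi$ be a random unit vector in $\mathbb R^k$ with mean zero and covariance $I/k$. There are $A$ and $\lambda$ such that the unit vectors $x_\mu$ in the directions $(A\tilde X^\mu,\lambda\varphi)$ satisfy*

$$\Big\|d\sum_\mu c_\mu^2\,\mathbb E x_\mu x_\mu^T-I\Big\|\le\epsilon.$$

*They are found in $O((d+\ln(1/\Delta))/\epsilon^2)$ iterations. For $k=0$, omit $\lambda$ and $\varphi$.*

**Proof:** Put $\mathbf A=\operatorname{diag}(A,\lambda I_k)$ and $\Sigma=d\sum c_\mu^2\mathbb E x_\mu x_\mu^T$. The matrix $\Sigma$ has the same block form and has trace $d$. Start with $\mathbf A=I$, and replace $\mathbf A$ by $\Sigma^{-1/2}\mathbf A$ as long as $\|\Sigma-I\|>\epsilon$. Consider the potential

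$$\sum_\mu c_\mu^2\ln(|A\tilde X^\mu|^2+\lambda^2)-\frac2d\ln|\det\mathbf A|.$$

It starts at no more than $\ln3$. By Jensen's inequality, a step does not increase the first term. It changes the second by $d^{-1}\ln\det\Sigma\le-\epsilon^2/(6d)$.

For a lower bound, use $|A\tilde X|^2+\lambda^2\ge|A\tilde X|^{2(N+1)/d}\lambda^{2k/d}$. The weights $c_\mu^2$ are a mixture of uniform distributions on $(N+1)$-subsets. Hadamard's inequality on each subset shows that the potential is at least $(2/d)\ln\Delta$. □

Independent random bits for all $n$ patterns would cost as much as the labels. We can, however, afford independence within each of $G$ groups, because one subnetwork serves them all.

**Lemma 3** *After setting aside $O(n/Q)$ patterns, the rest can be divided into at most $G$ groups of sizes in $[n_0/2,2n_0]$, identified by $GP^{O(1)}$ neurons, with the following property. For any length $P^{O(1)}$, a random subnetwork of size $P^{O(1)}\alpha/\sqrt G$ assigns each pattern a string of that length. Within each group, the strings have total variation distance at most $n^{-10}$ from independent uniform strings. If $N<\sqrt n$, only (R1) is needed.*

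**Proof:** Suppose $N<\sqrt n$. Hash each pattern to a group and to a cell of an $R\times R$ table, where $R=\Theta(\sqrt{Qn_0})$ is a power of two. Set aside patterns that share both group and cell with another. Their expected number is $O(n/Q)$. Fill the table with independent uniform numbers. For each row, the entry in the pattern's column is a linear function of the column indicators. Extract its digits, and then select the pattern's row. The cost is $RP^{O(1)}$.

Suppose $N\ge\sqrt n$. Lemma 2 with $k=0$ gives $A$, scaled to $\|A\|=1$, with $\sum x_\mu x_\mu^T\preceq(2n/N)I$. Hash each pattern to a group and to one of $R=\Theta(Qn_0/N)$ buckets. Let $\mathcal G$ be the Gram matrix of the $x_\mu$ with a given group and bucket. Summing over groups and buckets,

$$\mathbb E\sum\|\mathcal G-I\|_F^2\le\frac{2n^2}{NGR}=O(n/Q).$$

Scan each such collection, retaining a vector if it is at distance at least $1/n$ from the span of those already retained. If $e$ vectors are rejected, then $\mathcal G$ has at least $e$ eigenvalues below $1/2$. Hence $e\le4\|\mathcal G-I\|_F^2$. Also set aside the at most $4N$ patterns with $|A\tilde X^\mu|<2^{-L}$.

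Give each bucket an independent standard Gaussian vector $\zeta$. Conditionally on its values at earlier retained patterns of the same group and bucket, $\zeta\cdot A\tilde X^\mu$ is Gaussian with standard deviation at least $2^{-L}/n$. The fractional part of $2^Ln^{20}\zeta\cdot A\tilde X^\mu$ is therefore within $O(n^{-19})$ of uniform in total variation. Extract its digits for every bucket and select the pattern's own. The cost is again $RP^{O(1)}$.

In both cases, Chebyshev's inequality shows that with probability $1-o(1)$ all groups initially have size $(1+o(1))n_0$. Redraw the hash until all sizes are in $[3n_0/4,2n_0]$ and only $O(n/Q)$ patterns are set aside. Finally set aside any group left with fewer than $n_0/2$ patterns. □

When analyzing one group we treat these strings as exactly independent and uniform. This changes the expected numbers of errors and neurons by $o(1)$.

## 3 The *Pyramid-exact* Algorithm

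Each group receives one block of $B$ *main neurons*. A pattern of the group is represented by a unit vector $x_\mu\in\mathbb R^d$. Identifying classes with residues modulo $M$, its predicted class is

$$o_\mu+\#\{j\le B:\ w_j\cdot x_\mu+s_\mu\tau_{\mu j}\ge0\}\pmod M. \tag{3}$$

Here $s_\mu\in[1/2,2]$ is fixed. The offset $o_\mu$ and the random biases $\tau_{\mu j}$ come from separate parts of the string of Lemma 3. The offset is uniform modulo $M$, up to a total variation error of $n^{-20}$ that we again ignore.

The biases lie on an equally spaced dyadic grid in $[-4,4]$ with $\Theta(n^2)$ points. They are produced by Nisan's generator [16]. For any $B\le n$, this stretches $O(\log^2n)$ bits to $B$ symbols of $O(\log n)$ bits, each computed by a circuit of size $(\log n)^{O(1)}$. For every constant-width branching program that reads the symbols once in order, the acceptance probability differs by at most $1/n$ from that under independent uniform symbols.

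The main neurons have a second task. On patterns outside their own group, they supply new attributes to later groups. Let $h_1,\dots,h_b,h'_1,\dots,h'_b$ be signs from independent hashes, and give each main neuron its own pair $(i,i')$. Outside its group it outputs

$$\operatorname{sgn}(h_i+h'_{i'}-1)=\tfrac12(h_ih'_{i'}+h_i+h'_{i'}-1).$$

To arrange this, add to its net input a large multiple of $(h_i+h'_{i'}-1)\mathbf 1[\text{outside the group}]$. This needs only $O(b)$ gated copies of the hash bits per group.

After $k$ such neurons, later groups have affine access to

$$\varphi_\mu=k^{-1/2}(h_ih'_{i'})_{(i,i')}\in\mathbb R^k. \tag{4}$$

These unit vectors have mean zero and covariance $I/k$, and they are 4-wise independent. We start with $\lceil\alpha/Q\rceil$ neurons that only supply attributes.

```
Algorithm: Pyramid-exact
1) Form the groups and the shared random subnetwork (Lemma 3).
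2) Add the initial neurons that supply the attributes (4).
3) For each group in turn:
   a. Normalize its patterns, extended by all available attributes (Lemma 2).
   b. Add a block of B main neurons, with B as in Lemma 4.
   c. Choose their weights to minimize the errors of (3) on the group.
4) Output the prediction of the pattern's own group, and apply Lemma 1.
```

Figure 1: *Pyramid-exact* Algorithm. Step 3c is an exhaustive optimization.

### 3.1 Convergence Proof

**Lemma 4** *Let $x_1,\dots,x_m\in\mathbb R^d$ be unit vectors with $m/d=\alpha^{1+o(1)}$ and*

$$\Big\|\frac dm\sum_\mu x_\mu x_\mu^T-I\Big\|_F^2\le d/Q^2. \tag{5}$$

*There is $B=(1+o(1))\,m\ln M/(d\Lambda)$ such that, for every labeling, the minimum number of errors of (3) has expectation $O(mQ^{-1/4})$.*

**Proof:** At most $d/Q$ eigenvalues of $(d/m)\sum x_\mu x_\mu^T$ differ from $1$ by more than $Q^{-1/2}$. Project the $x_\mu$ orthogonally to the corresponding eigenvectors; the weights can absorb this projection. The projected vectors, still called $x_\mu$, satisfy

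$$|x_\mu|\le1,\qquad \sum_\mu x_\mu x_\mu^T\preceq(1+Q^{-1/2})\frac md I,\qquad \sum_\mu(1-|x_\mu|^2)\le\frac{2m}{\sqrt Q}. \tag{6}$$

Let the matrix $W$, with rows $w_j$, have independent $N(0,Q^{-2})$ entries. The ball $\mathcal B=\{\|W\|_F^2\le2dB/Q^2\}$ has measure at least $1/2$. Let $Z$ be the measure of the set of $W\in\mathcal B$ that make no errors. Because of the offsets, $\mathbb EZ\ge M^{-m}/2$. We estimate $\mathbb EZ^2$.

Fix $W,W'\in\mathcal B$. Call $j$ *wild* for $\mu$ if $|w_j\cdot x_\mu|>1$ or $|w'_j\cdot x_\mu|>1$. By (6), there are at most $8mB/Q^2$ wild pairs. So at most $8m/Q$ patterns have more than $B/Q$ wild indices. Call $\mu$ *close* if deleting some $\lfloor B/Q\rfloor$ coordinates of $(W-W')x_\mu$ leaves a vector of $\ell_1$ norm at most $\Lambda^2$.

Consider a pattern that is not close and has at most $B/Q$ wild indices. Suppose first that its biases are independent and uniform. Let $p_j$ be the probability that neuron $j$ responds differently under $W$ and $W'$. If $j$ is not wild, then

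$$\tfrac1{16}|(w_j-w'_j)\cdot x_\mu|-O(n^{-2})\le p_j\le\tfrac23.$$

Thus $\sum_jp_j(1-p_j)=\Omega(\Lambda^2)$. For an $M$th root of unity $z\ne1$ we have $|1-p+pz|\le e^{-\Omega(p(1-p))}$. By Fourier inversion, the two predictions agree with probability at most $1/M+e^{-\Omega(\Lambda^2)}$. Agreement is decided by a branching program of width $M$, so Nisan's generator adds at most $1/n$.

The probability that both predictions are correct is $1/M$ times the probability that they agree. Independence across patterns now gives

$$\mathbb EZ^2\le M^{-2m}e^{O(m/Q)}\,\mathbb E_{W,W'}M^{\#\text{close}}. \tag{7}$$

Scan the close patterns in order, selecting $x_\mu$ when it is at distance at least $1/Q$ from the span of those already selected. Suppose $r\le d$ vectors are selected. Summing the squared projections of all close patterns onto their span and using (6), we get

$$\#\text{close}\le rm/d+O(m/\sqrt Q).$$

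Fix any sequence of $r$ vectors with this distance property. Given the values of $(W-W')x$ at its earlier members, the value at the next member has independent Gaussian coordinates with densities at most $Q^2$. Put $B'=B-\lfloor B/Q\rfloor$. The volume of an $\ell_1$ ball shows that the next member is close with conditional probability at most

$$\omega=2^B\,(2e\Lambda^2Q^2/B')^{B'}.$$

For $B=\alpha^{1+o(1)}$ this is $e^{-(1-o(1))B\Lambda}$. We can therefore choose $B$ as in the statement so that $\omega\le M^{-m/d}$. Then

$$\mathbb E_{W,W'}M^{\#\text{close}}\le e^{O(m/\sqrt Q)}\sum_{r\le d}\binom mr(M^{m/d}\omega)^r\le e^{O(m/\sqrt Q)}(em/d)^d=e^{O(m/\sqrt Q)}.$$

By (7) and the Cauchy–Schwarz inequality, $\Pr(Z>0)\ge e^{-O(m/\sqrt Q)}$.

Let $E$ be the minimum number of errors. Changing one pattern's string changes $E$ by at most one. The bounded differences inequality gives $\Pr(E=0)\le\exp(-2(\mathbb EE)^2/m)$. Comparing the two estimates proves the lemma. □

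**Theorem 1** *Assume (2). Every labeling of every $L$-regular set is realized by a pyramid of size $(1+o(1))K^*$. If $N=o(\sqrt{n/\ln n})$, condition (R1) alone suffices.*

**Proof:** Let group $\gamma$ have $m_\gamma$ patterns and $B_\gamma$ main neurons. Its dimension is

$$d_\gamma=N+1+\lceil\alpha/Q\rceil+\sum_{\gamma'<\gamma}B_{\gamma'}.$$

Define $B_\gamma$ recursively by Lemma 4. Since $d_\gamma\ge(N+\sqrt n)/(2Q)$, we have $B_\gamma=O(Qα/G)$ and $\sum B_\gamma=O(Q\alpha)$. Consequently $m_\gamma/d_\gamma=\alpha^{1+o(1)}$, and $b=O(\sqrt{Q\alpha})$ provides enough pairs for (4). These dimensions do not depend on the attributes or the random strings.

Apply Lemma 2 to each group with uniform weights and $\epsilon=1/(2Q)$. By pairwise independence of the $\varphi_\mu$, the matrix in (5) has expected squared Frobenius distance at most $d_\gamma^2/m_\gamma=d_\gamma\alpha^{-1+o(1)}$ from its mean. As $G=\alpha^{o(1)}$, some choice of $h,h'$ gives (5) for all groups. Fix it.

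On its own group, main neuron $j$ has net input

$$w_j\cdot(A\tilde X^\mu,\lambda\varphi_\mu)+\nu\tau_{\mu j},$$

where $\nu$ is that group's length estimate. Dividing by the true length gives (3), with $s_\mu\in[1/2,2]$. For exceptional patterns, put $s_\mu=1$ in the analysis and count them as errors.

Each pattern selects the estimate $\nu$ of its own group before the products $\nu\tau_{\mu j}$ are formed. One set of $\max_\gamma B_\gamma$ multiplication circuits therefore serves all groups. The neurons other than main neurons number

$$P^{O(1)}\alpha/\sqrt G+O(\alpha/Q)+\alpha^{1/2+o(1)}=o(K^*).$$

By Lemma 4 and linearity of expectation, some outcome of the shared subnetwork leaves $O(nQ^{-1/4})$ errors in all. This includes the patterns set aside and the at most $4NG$ exceptional ones. Lemma 1 corrects them with $o(K^*)$ neurons.

Finally, $K=\sum B_\gamma$ satisfies

$$NK+\frac{K^2}2-\frac12\sum_\gamma B_\gamma^2\le\sum_\gamma B_\gamma d_\gamma\le(1+o(1))V.$$

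Since $\max B_\gamma=o(K^*)$, it follows that $K\le(1+o(1))K^*$.

If $N=o(\sqrt{n/\ln n})$, use $x_\mu=\varphi_\mu$ and $\nu=1$, and omit $N+1$ from $d_\gamma$. No step then uses (R2), and $K\le(1+o(1))\sqrt{2V}=(1+o(1))K^*$. □

### 3.2 Optimality

The matching bound is the usual counting argument [12].

**Theorem 2** *Let $\alpha\to\infty$ and fix $0<\epsilon<1$. On any $n$ patterns, pyramids of size at most $(1-\epsilon)K^*$ realize at most $M^{(1-\epsilon+o(1))n}$ labelings. This remains true when the quadratic attribute of [17] is supplied.*

**Proof:** Put $K=\lfloor(1-\epsilon)K^*\rfloor$. Once the earlier outputs are fixed, Sauer's lemma shows that a neuron with $v\le n$ weights has at most

$$(en/v)^v\le\exp(v\Lambda+n/\alpha)$$

possible responses to the training set. Hidden neuron $j$ has at most $N+j+1$ weights. The winner is determined by at most $M^2$ comparisons with $N+K+2$ weights each. The logarithm of the number of labelings is thus at most

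$$\Lambda(NK+K^2/2)+O((N+K)\Lambda)+(K+M^2)n/\alpha\le(1-\epsilon)n\ln M+o(n).\qquad\square$$

### 3.3 Examples

For $n=N^{3/2}$ regular patterns, the optimal size is asymptotically $2\sqrt N/\log_MN$. Baum's construction for two classes uses $\sqrt N$ neurons.

The Boolean cube, scaled into the unit ball, satisfies (R1) with $n=2^N$. For $M=2$, Theorem 1 gives $2\sqrt{2^N/N}$, which agrees with Lupanov's value [10].

## 4 The *Pyramid-walk* Algorithm

We now replace exhaustive optimization by a polynomial-time procedure. Each group is trained in rounds, and each round adds one block of main neurons. The block's weights follow a Gaussian random walk with shrinking steps. We steer the walk without changing its distribution, so that a score computed from the block becomes correlated with a prescribed Gaussian vector. The scores are then used to update estimates of the class probabilities.

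### 4.1 Training One Block

Let $x_1,\dots,x_m\in\mathbb R^d$ be unit vectors and $s_\mu\in[1/2,2]$. Let $c_\mu\ge0$ with $\sum c_\mu^2=1$. Let $B=\alpha^{1+o(1)}$ and $D=dB$. Assume that

$$D\max_\mu c_\mu^2\quad\text{and}\quad\frac1d\Big\|d\sum_\mu c_\mu^2x_\mu x_\mu^T-I\Big\|_F^2\quad\text{are negligible.} \tag{8}$$

The score uses parities of many lengths. For each integer $i\ge0$ with $\ell_i=Qe^{i/\Lambda}\le B/Q$, partition $\{1,\dots,B\}$ into $\lfloor B/\ell_i\rfloor$ intervals whose lengths differ by at most one. There are $q\sim\Lambda^2$ such *levels*, and the intervals of level $i$ have length $(1+o(1))\ell_i$.

Let $J$ range over the intervals of all levels, counted separately for each level. Put $\beta_J^2=|J|/(Bq)$, so that $\sum\beta_J^2=1$.

Each pattern has a *seed* consisting of independent standard Gaussians $\tau_{\mu j}$ and uniform signs $\varepsilon_{\mu J}$. Seeds need only be pairwise independent across patterns. The score is

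$$F_\mu(W)=\sum_J\beta_J\varepsilon_{\mu J}\prod_{j\in J}\operatorname{sgn}(w_j\cdot x_\mu+s_\mu\tau_{\mu j}).$$

**Lemma 5** *Let $g\in\mathbb R^m$ be standard Gaussian and independent of the seeds. From $g$ and the seeds one can compute, in randomized polynomial time, a matrix $W$ such that:*

(a) *$W$ has independent centered Gaussian entries and is independent of the seeds;*

(b) $\mathbb E\sum_\mu c_\mu F_\mu(W)g_\mu\ge(1-o(1))\sqrt{D\Lambda}$;

(c) $\mathbb E\sum_\mu c_\mu^2F_\mu(W)^2g_\mu^2\le1+o(1)$.

**Proof:** Put $\delta_t=Q^{-2}e^{-t/\Lambda}$ for $0\le t\le T$, where $T\sim\Lambda^2$ is the last index with $\delta_T\ge Q^2/B$. Put $\delta_{T+1}=0$ and $v_t=\delta_t^2-\delta_{t+1}^2$. Consider the walk

$$W_0=0,\qquad W_{t+1}=W_t+\sqrt{v_t}\,Z_t,\qquad W=W_{T+1}.$$

Here the $Z_t\in\mathbb R^D$ are independent standard Gaussian vectors, independent of the seeds. Steps 1 and 2 use only this distribution. Step 3 constructs the $Z_t$ from $g$.

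*Step 1: One pattern.* Suppress $\mu$. Let $w_{tj}$ be row $j$ of $W_t$, and put $H_{tj}=w_{tj}\cdot x+s\tau_j$. With $\Phi$ the Gaussian distribution function, define

$$f_{tj}=2\Phi(H_{tj}/\delta_t)-1,\qquad f'_{tj}=\frac2{\delta_t}\Phi'(H_{tj}/\delta_t),\qquad R_{tj}=\sum_{J\ni j}\beta_J\varepsilon_J\prod_{i\in J\setminus j}f_{ti}.$$

Thus $f_{tj}$ is the expected final output of neuron $j$ at time $t$. The product $f'_{tj}R_{tj}$ is the derivative of the expected final score with respect to $H_{tj}$. For fixed $j$, the processes $f'_{tj}$ and $R_{tj}$ are independent martingales.

Put $\sigma^2=s^2+\delta_0^2$. Two independent continuations from time $t$ give final net inputs with variance $\sigma^2$ and correlation $1-\delta_t^2/\sigma^2$. Their sign correlation and their joint density at the origin give

$$p_t:=1-\mathbb Ef_{tj}^2=\frac2\pi\arccos\Big(1-\frac{\delta_t^2}{\sigma^2}\Big)=\frac{2\sqrt2\,\delta_t}{\pi\sigma}(1+O(\delta_t^2)),$$

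$$\kappa_t:=\mathbb E(f'_{tj})^2\sim\frac{\sqrt2}{\pi\sigma\delta_t}\sim\frac{p_t}{2\delta_t^2}.$$

Also $a_{tj}:=\mathbb ER_{tj}^2=\sum_{J\ni j}\beta_J^2(1-p_t)^{|J|-1}$. Uniformly in $t$, the product $p_t\ell_i$ tends to zero at the first level and to infinity at the last. This sum and its derivative in $p$ are therefore Riemann sums, asymptotic to $1/(B\Lambda p)$ and $-1/(B\Lambda p^2)$ respectively. For $1\le t\le T$ we obtain

$$\kappa_ta_{tj}\sim\frac1{2B\Lambda\delta_t^2},\qquad \iota_{tj}:=\kappa_t(a_{tj}-a_{t-1,j})\sim\frac1{2B\Lambda^2\delta_t^2}. \tag{9}$$

Define $y_t\in\mathbb R^B$ by $y_{tj}=f'_{tj}(R_{tj}-R_{t-1,j})/\sqrt{\iota_{tj}}$. The martingale property gives

$$\mathbb E[y_{tj}f'_{tj}R_{tj}]=\sqrt{\iota_{tj}}. \tag{10}$$

We need two further estimates. Write $\mathbb E_*$ for expectation over the seed with the walk fixed. For $1\le t\le u\le T$, we claim that

$$\mathbb E|y_t|^4\le B^2\Lambda^{O(1)},\qquad \frac1B\,\mathbb E\big\|\mathbb E_*y_ty_u^T-\mathbf 1_{t=u}I\big\|_F^2\ \text{ is negligible.} \tag{11}$$

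Throughout we use $0\le f'_{tj}\le O(1/\delta_t)$ and $\mathbb E_*f'_{tj}=O(1)$. The latter holds because $s\tau_j$ has bounded density.

For the first claim, take $t'\in\{t-1,t\}$ and $|J|=\ell$. The second moment of $\sum_{j\in J}(f'_{tj})^2\prod_{i\in J\setminus j}f_{t'i}^2$ is at most

$$O(\ell\delta_t^{-3}+\ell^2\delta_t^{-2})(1-p_{t'})^{\ell-2}=O(\delta_t^{-4}).$$

So one level contributes a vector whose length has $L^4$ norm $O(q^{-1/2}/\delta_t)$ to $(f'_{tj}R_{t'j})_j$. Sum over the levels and use (9).

For the second claim, expand $y_{tj}y_{uj'}$ into four terms indexed by $t'\in\{t-1,t\}$ and $u'\in\{u-1,u\}$. Their normalizing factor is $O(B\Lambda^2\delta_t^2)$. Fix one term, and put $r=\min(t',u')$ and $\rho_i=\mathbb E_*f_{t'i}f_{u'i}$. The $\rho_i$ are independent, and

$$\mathbb E\rho_i=1-p_r,\qquad \mathbb E\rho_i^2\le1-p_r,\qquad \operatorname{Var}\rho_i=O(\delta_t^2).$$

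The first two statements follow from the martingale property and Jensen's inequality. For the third, $1-\rho_i$ is twice the conditional probability that independent continuations from times $t'$ and $u'$ end with different signs. This is at most a constant times their conditional mean distance. Their mean squared distance is $2\delta_r^2$.

Averaging over the signs $\varepsilon_J$ leaves only intervals containing both $j$ and $j'$. Apart from the normalizing factor and $\beta_J^2$, an interval of length $\ell$ contributes as follows.

- If $j\ne j'$, it contributes $\mathbb E_*[f'_{tj}f_{u'j}]\,\mathbb E_*[f_{t'j'}f'_{uj'}]\prod_{i\in J\setminus\{j,j'\}}\rho_i$. This has $L^2$ norm $O((1-p_r)^{\ell/2-1})$.
- If $j=j'$, it contributes $\mathbb E_*[f'_{tj}f'_{uj}]\prod_{i\in J\setminus j}\rho_i$. The first factor is $O(1/\delta_t)$, and the product has variance at most $O(\ell\delta_t^2)(1-p_r)^{\ell-2}$.

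Delete the terms with $j\ne j'$, and replace the products on the diagonal by their means. Each level then changes a row of the matrix by a vector of root mean square length

$$O\big(\delta_t^2\ell^{3/2}e^{-p_r\ell/2}\big)=O(\sqrt{\delta_t})=O(1/Q).$$

The sum over the $q$ levels is negligible.

What remains on the diagonal is $\mathbb E_*[f'_{tj}f'_{uj}]/\sqrt{\iota_{tj}\iota_{uj}}$ times the alternating sum of the four numbers $a_{\min(t',u'),j}$. This vanishes if $t<u$. If $t=u$, it equals $\mathbb E_*(f'_{tj})^2/\kappa_t$. That quantity has mean one and is proportional to $\exp(-(w_{tj}\cdot x)^2/(2s^2+\delta_t^2))$, so its variance is $O(\delta_0^4)$. This proves (11).

*Step 2: All patterns.* Let $Y_t$ be the $D\times m$ matrix with columns $\sqrt d\,c_\mu\,y_{\mu t}\otimes x_\mu$. Then

$$Y_tY_u^T=d\sum_\mu c_\mu^2\,y_{\mu t}y_{\mu u}^T\otimes x_\mu x_\mu^T.$$

Given the walk, the summands are pairwise independent. By (11), the expected squared distance of this matrix from its conditional mean is at most $D^2\Lambda^{O(1)}\max c_\mu^2$.

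Put $E_\mu=\mathbb E_*y_{\mu t}y_{\mu u}^T-\mathbf 1_{t=u}I$. Since $(x_\mu\cdot x_{\mu'})^2\ge0$, expanding the square gives

$$\mathbb E\Big\|d\sum_\mu c_\mu^2E_\mu\otimes x_\mu x_\mu^T\Big\|_F^2\le\max_\mu\mathbb E\|E_\mu\|_F^2\cdot\Big\|d\sum_\mu c_\mu^2x_\mu x_\mu^T\Big\|_F^2.$$

The last factor is $O(d)$. Let $\mathcal G$ be the Gram matrix of all rows of $Y_1,\dots,Y_T$. It has $T^2=\Lambda^{O(1)}$ blocks, so (8) and (11) show that

$$D^{-1}\mathbb E\|\mathcal G-I\|_F^2\quad\text{is negligible.} \tag{12}$$

*Step 3: Steering the walk.* Extend $g$ by $(T+1)D$ auxiliary independent Gaussian coordinates, padding other matrices with zeros. Put $Y_0=0$.

The matrix $Y_t$ depends only on the seeds and $Z_0,\dots,Z_{t-1}$. Project its rows orthogonally to the rows of all earlier $Y$'s, obtaining $Y_t^\perp$. Take the partial isometry in the polar decomposition of $Y_t^\perp$. If it has rank less than $D$, complete it with unused auxiliary coordinates. The result is a matrix $U_t$ with $D$ orthonormal rows, orthogonal to the rows of all earlier $U$'s. Set

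$$Z_t=U_tg.$$

By induction, given the seeds and $Z_0,\dots,Z_{t-1}$, the vector $g$ is $\sum_{u<t}U_u^TZ_u$ plus a standard Gaussian vector orthogonal to the rows already used. Hence $Z_t$ is standard Gaussian and independent of the conditioning. The walk has the required distribution, which proves (a).

*Step 4: $U_t$ is close to $Y_t$.* Let $t\ge1$ and $\Sigma=Y_t^\perp(Y_t^\perp)^T$, so that $\langle U_t,Y_t\rangle=\operatorname{tr}\Sigma^{1/2}$. For $z\in\mathbb R^D$, we have $z^T\Sigma z=\hat z^T\mathcal G\hat z$, where $\hat z$ depends linearly on $z$ and has $z$ as its $t$th block. In particular $|\hat z|\ge|z|$.

By the min-max principle, the $i$th smallest eigenvalue of $\Sigma$ is at least that of $\mathcal G$. Therefore

$$D-\operatorname{tr}\Sigma^{1/2}\le\sum_i(1-\lambda_i(\Sigma))_+\le\sqrt D\,\|\mathcal G-I\|_F.$$

The same bound holds for $\|Y_t\|_F^2-D$. Hence $\|U_t-Y_t\|_F^2\le3\sqrt D\|\mathcal G-I\|_F$. By (12), $D^{-1}\mathbb E\|U_t-Y_t\|_F^2$ is negligible.

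*Step 5: The correlation.* Let $S_t$ have columns $c_\mu(f'_{\mu tj}R_{\mu tj})_j\otimes x_\mu$. Given the seeds and the whole walk, $g$ has mean $\sum_tU_t^TZ_t$. Gaussian integration by parts in each $Z_t$ gives

$$\mathbb E\sum_\mu c_\mu F_\mu(W)g_\mu=\sum_{t=1}^T\sqrt{v_t}\;\mathbb E\langle U_t,S_t\rangle.$$

There is no term for $t=0$, since $U_0$ reads only auxiliary coordinates.

By (9), $v_t\mathbb E\|S_t\|_F^2=O(1)$. By Step 4, replacing every $U_t$ by $Y_t$ changes the sum by a negligible multiple of $\sqrt D$. Now (9), (10) and $v_t\ge(2-o(1))\delta_t^2/\Lambda$ give

$$\sqrt{v_t}\;\mathbb E\langle Y_t,S_t\rangle\ge(1-o(1))\sqrt D\,\Lambda^{-3/2}.$$

Summing over $T\sim\Lambda^2$ steps proves (b).

*Step 6: The second moment.* Resample the component of $g$ in the row space of $U_0,\dots,U_T$. This gives a standard Gaussian vector $g'$ independent of the seeds and the walk, and

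$$\mathbb E\sum_\mu c_\mu^2(g_\mu-g'_\mu)^2\le2(T+1)D\max_\mu c_\mu^2=o(1).$$

By (a), $F_\mu(W)$ is conditionally a sum of independent signs whose squared coefficients add up to one. It is therefore subgaussian with variance one, and $\mathbb EF_\mu^2g_\mu'^2=1$. Applying the Cauchy–Schwarz inequality to $(g_\mu-g'_\mu)\cdot F_\mu^2(g_\mu+g'_\mu)$ proves (c). □

### 4.2 Convergence Proof

If $N\ge\sqrt{V/2}$, the algorithm works in dimension $d=N+1$ and normalizes the patterns afresh in each round. Otherwise it adds $d=\lceil\sqrt{2V}\rceil$ neurons that only supply the attributes (4), and it uses $x_\mu=\varphi_\mu$ and $s_\mu=1$.

In both cases put $B=\lfloor n_0/(dQ)\rfloor$, $D=dB$ and $\Gamma=\sqrt{D\Lambda}$. Let $e_\mu\in\mathbb R^M$ be the indicator vector of the class of pattern $\mu$. The operation "clip" truncates each coordinate to $[-\Lambda,\Lambda]$.

```
Algorithm: Pyramid-walk
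1) Form the groups. Give each pattern the uniform probability vector π_μ.
2) Repeat ⌈QΛ⌉ times:
   a. Draw fresh seeds by hashing, and fresh standard Gaussian vectors
      ζ_μ ∈ R^M by Lemma 3. All groups share these subnetworks.
   b. In each group put r_μ = e_μ − π_μ and ϱ = Σ|r_μ|².
      If ϱ > n_0/Λ², then:
        put c_μ = |r_μ|/√ϱ, g_μ = r_μ·ζ_μ/|r_μ| and θ = Γ/√ϱ;
        add a block of B main neurons trained by Lemma 5;
        put z_μ = clip(F_μ) clip(ζ_μ);
        multiply each coordinate π_μi by 1 + θ(z_μi − π_μ·z_μ).
3) Output the class with the largest probability, and apply Lemma 1.
```

Figure 2: *Pyramid-walk* Algorithm.

The labels are used to choose $W$ and $\theta$. Once these are fixed, the update of $\pi_\mu$ uses no labels, so the network can carry it out.

**Theorem 3** *Assume (2). There is a randomized algorithm that, given $L$ and any labeled $L$-regular set, constructs a pyramid with zero classification errors. Its expected running time is polynomial in $n$ and $\ln(1/\Delta)$. With probability at least $1-e^{-n/(\Lambda+1)}$, the size is at most*

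$$(2+o(1))\min(V/N,\sqrt{2V}).$$

*This is $(2+o(1))K^*$ if $N^2/V$ tends to zero or infinity, and it is always at most $(1+\sqrt5+o(1))K^*$.*

**Proof:** *The hypotheses of Lemma 5.* We have $B=\alpha^{1+o(1)}$ and $c_\mu^2\le2\Lambda^2/n_0$. Thus $D\max c_\mu^2\le2\Lambda^2/Q$ is negligible. Given the earlier rounds, the $g_\mu$ of one group are independent standard Gaussians.

If $d=N+1$, Lemma 2 with $k=0$ and $\epsilon=1/Q$ gives the other half of (8). Biases are multiplied by length estimates as in Theorem 1. Exceptional patterns again receive $s_\mu=1$ during training and are counted as errors.

In the other case, $n=\Theta(\alpha^2)$, $d=\alpha^{1+o(1)}$ and $b=\lceil\sqrt d\rceil$. We need (8) for all admissible weights at once. The matrices $\varphi_\mu\varphi_\mu^T-I/d$ have mean zero and Frobenius norm at most one. Each nonconstant monomial in $h,h'$ occurs in at most $4b$ of their entries. Their covariance operator therefore has norm at most $\eta=4b/d^2=\alpha^{-3/2+o(1)}$.

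Let $\Xi$ be their Gram matrix and $\Xi_0$ its off-diagonal part. Classify closed walks of length four by their number of distinct indices. By 4-wise independence,

$$\mathbb E\operatorname{tr}\Xi_0^4\le n^4\eta^3+2n^3\eta^2+n^2\eta=\alpha^{7/2+o(1)}.$$

We may therefore redraw $h,h'$ at the outset until $\|\Xi\|\le\alpha^{9/10}$. In every round we then have

$$\frac1d\Big\|d\sum_\mu c_\mu^2\varphi_\mu\varphi_\mu^T-I\Big\|_F^2\le d\,\|\Xi\|\max_\mu c_\mu^2\le\alpha^{-1/10+o(1)}.$$

*Progress in one round.* Since $\theta\le\sqrt{\Lambda^3/Q}$ and $\|z_\mu\|_\infty\le\Lambda^2$, each $\pi_\mu$ remains a positive probability vector. For a group of size $m$, consider the loss $-\sum_\mu\ln(\pi_\mu\cdot e_\mu)$. It is nonnegative and starts at $m\ln M$.

A round multiplies $\pi_\mu\cdot e_\mu$ by $1+\xi_\mu$, where $\xi_\mu=\theta\,r_\mu\cdot z_\mu=o(1)$ uniformly. By the subgaussian tails of $F_\mu$ and $\zeta_\mu$, the variable $\xi_\mu$ differs from $\Gamma c_\mu F_\mu g_\mu$ by at most $\Gamma c_\mu e^{-\Omega(\Lambda^2)}$ in $L^2$. Since $m=O(QD)$, Lemma 5 gives

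$$\mathbb E\sum_\mu\xi_\mu\ge(1-o(1))\Gamma^2,\qquad \mathbb E\sum_\mu\xi_\mu^2\le(1+o(1))\Gamma^2.$$

Using $\ln(1+\xi)\ge\xi-(1+o(1))\xi^2/2$, each round in which the group is trained reduces its conditional expected loss by at least $(1-o(1))D\Lambda/2$. The expected number of its blocks is therefore at most

$$(2+o(1))\frac{m\ln M}{D\Lambda}=O(Q/\Lambda).$$

Summing over groups, the expected number of main neurons is at most $(2+o(1))V/d$.

By Markov's inequality, a group uses all $\lceil Q\Lambda\rceil$ rounds with probability $O(\Lambda^{-2})$. A group that stops earlier has at most $16n_0/\Lambda^2$ patterns with $\pi_\mu\cdot e_\mu\le3/4$. So the expected total number of such patterns is $O(n/\Lambda^2)$.

*The rest of the network.* Gaussians are obtained from uniform variables by the Box–Muller formula. The network receives the leading $P^{O(1)}$ digits of these uniform variables, and the training algorithm samples the remaining digits independently.

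Except on an event of probability $O(n^{-5})$, the network then knows all the Gaussians to within $2^{-P^2}$ and reproduces the outputs of each block on the nonexceptional patterns of its group. For the latter claim, note that each normalized net input is Gaussian with variance at least $1/4$, by Lemma 5(a).

The update of $\pi_\mu$ has Lipschitz constant $O(1)$, and there are $O(P)$ rounds. Arithmetic with $P^{O(1)}$ digits therefore reproduces the final $\pi_\mu$ to within $1/10$.

A block has $O(B\Lambda/Q)$ intervals, and each signed parity costs $O(\Lambda)$ neurons. Its parities, length estimate and update thus cost $o(B)$. The shared strings, seeds and scaled biases of all rounds cost $P^{O(1)}\alpha/\sqrt G=o(K^*)$.

The patterns set aside and the $O(NGQ\Lambda)$ exceptional patterns number $O(n/Q)$. The expected cost of Lemma 1 is consequently $o(K^*)$.

*Total size.* For $d=N+1$, the expected size is at most $(2+o(1))V/N$. In the other case it is at most $d+(2+o(1))V/d=(2+o(1))\sqrt{2V}$.

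Run the procedure $n$ times and keep the smallest network. By Markov's inequality, each run is within a factor $1+1/\Lambda$ of the expectation bound with probability at least $1/(\Lambda+1)$. This gives the stated probability. The comparisons with $K^*$ follow from $K^*=2V/(\sqrt{N^2+2V}+N)$; the ratio is largest at $V=2N^2$. □

## 5 Conclusions

On every regular training set satisfying (2), a pyramid can store $(1-o(1))\log_M\alpha$ arbitrary labels per weight, and for almost all labelings it can do no better. A network within a small constant factor of the optimal size can be found in polynomial time. This gives an answer to the question of approximately optimal training in [17], with optimality measured against almost all labelings of the given patterns. The results are asymptotic, the error terms decay slowly, and we make no claim about performance on small datasets.

Several questions remain.

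- *The constant for efficient training.* Can the size $(1+o(1))K^*$ be reached in polynomial time on every regular set?
- *Degenerate patterns.* In high dimension, what replaces $K^*$ when many patterns lie in low-dimensional subspaces?
- *Strictly layered networks.* Our constructions read the input at many depths. Networks built by the tiling algorithm cannot, and our upper bounds do not apply to them.
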